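\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eqdef}{:=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Optimal Trade-Off Between Computation and Accuracy\\
in Compositional Lipschitz Regression}
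\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composition of $t$-variate Lipschitz functions on $[0,1]^d$ can be estimated from $N$ noisy samples with error about $N^{-1/(d+2)}$ by a cheap closed-form formula, and with error $N^{-1/(t+2)}$ by exhaustive search. We determine what lies between these extremes. For every $\log N\lesssim D\le N^{t/(t+2)}$, an explicit estimator running in time $e^{D}$ has $L^2$ error of order at most
\[
\big(N\,D^{d/t-1}\big)^{-1/(d+2)} .
\]
Our main result is that this entire curve is optimal, up to a factor $N^{\eta}$, already on networks of depth four whose size depends only on $d$ and $\eta$. This holds in three senses. 1) \emph{Queries:} unconditionally, the curve is the exact rate for estimators making $e^D$ statistical queries. 2) \emph{Degree:} unconditionally, no estimator of degree $D$ in the labels beats it. 3) \emph{Time:} under the dual-distance conjecture for noisy sparse parities, no algorithm running in time $e^D$ beats it. In particular, reaching the minimax rate costs essentially as much as exhaustive search. The proof constructs Lipschitz networks of bounded size whose values on a grid are $D$-wise independent and have nearly the largest possible amplitude. The unconditional results extend to Ahlfors-regular metric spaces.
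\end{abstract}

\section{Introduction}
\label{s:Intro}

We wish to recover a function $f:[0,1]^d\to\R$ from the observations
\begin{equation}
\label{eq:model}
Y_n=f(X_n)+\xi_n,\qquad n=1,\dots,N,
\end{equation}
where the $X_n$ are uniform on $[0,1]^d$, the $\xi_n$ are standard Gaussian, and all are independent. If $f$ is only known to be Lipschitz, then the best possible $L^2$ error is of order $N^{-1/(d+2)}$~\cite{Stone}. If $f$ is a composition of boundedly many linear maps and Lipschitz functions of $t<d$ variables, then it drops to $N^{-1/(t+2)}$. An empirical risk minimizer (ERM) over deep \texttt{ReLU} networks attains the latter rate up to logarithms~\cite{SH,KL}. This is the standard statistical argument for depth, and it presumes that the ERM can be found.

Hong, Ghoukasian and Kratsios~\cite{HGK} single out this presumption as the missing piece of the theory. They remove it for Lipschitz regression, with a closed-form estimator that averages the labels locally and then applies the McShane--Whitney midpoint formula. Their guarantee, however, has the exponent $1/(d+2)$ whether or not $f$ is compositional. This leaves a basic question open.
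\begin{quote}
\emph{Without an optimization oracle, how much of the benefit of compositionality does a given amount of computation buy?}
\end{quote}

\subsection{Main Contributions}

We answer this question for every computational budget. Set
\begin{equation}
\label{eq:rate}
\cE(N,D)\eqdef\big(N\,D^{d/t-1}\big)^{-1/(d+2)},\qquad 1\le D\le N^{t/(t+2)} .
\end{equation}
The error $\cE(N,D)$ is attainable in time $e^D$, and also with $e^D$ statistical queries (Theorem~\ref{thm:upper}). Our main result (Theorem~\ref{thm:lower}) shows that it cannot be improved by any power of $N$. The lower bound is unconditional for statistical queries and for estimators of degree $D$. For general algorithms it rests on a hardness conjecture from cryptography (Assumption~\ref{ass:LPN}).

Thus, with a budget of $\exp(N^\tau)$, the optimal error exponent is
\begin{equation}
\label{eq:alpha}
\alpha(\tau)\eqdef\frac{1+(d/t-1)\tau}{d+2},\qquad 0<\tau\le\frac{t}{t+2}.
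\end{equation}
It moves linearly from $1/(d+2)$ to $1/(t+2)$. At one end, a budget of $\exp(N^{o(1)})$ gives no better exponent than the formula of~\cite{HGK}. At the other end, the minimax exponent needs $\tau=t/(t+2)$, which is the cost of enumerating a net of the whole model class. In between, every increase of $\tau$ pays off, at the rate $(d-t)/(t(d+2))$. The trade-off is already present in the plane: for $d=2$ and $t=1$ we get $\alpha(\tau)=(1+\tau)/4$.

\paragraph{The Formula}
Let $m$ and $K$ be powers of two. Let $\cN_K$ be the finite list of networks whose weights are multiples of $1/K$ and whose units are McShane--Whitney extensions of arrays on a grid of mesh $1/K$; see Lemma~\ref{lem:net}. Cut the domain into the $m^d$ dyadic cubes $Q=c_Q+[0,1/m)^d$, and on each of them put
\begin{equation}
\label{eq:formula}
\begin{aligned}
\hat f|_Q&\eqdef\argmin_{h\in\cH_Q}\sum_{n:\,X_n\in Q}\big(Y_n-h(X_n)\big)^2,\\
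\cH_Q&\eqdef\Big\{x\mapsto\clip\Big(a+\tfrac1m\,g\big(m(x-c_Q)\big)\Big)\;:\;
g\in\cN_K,\ a\in\tfrac{1}{mK}\Z\cap[-1,1]\Big\},
\end{aligned}
\end{equation}
where $\clip$ is the projection onto $[-1,1]$. The minimum is found by enumeration. If the list $\cN_K$ is replaced by $\{0\}$ this is essentially local averaging, and if $m=1$ it is global ERM. The formula works because a compositional function, rescaled on a small cube, is again compositional. A list of length $mK\,e^{O(K^t)}$ therefore resolves $f$ on $Q$ to accuracy $O(1/(mK))$.

\subsection{Secondary Contributions: Tools and Consequences}

The estimator~\eqref{eq:formula} shares no information between cubes, although the same few units generate $f$ on all of them. The substance of this paper is the proof that, within the budget, essentially nothing can be shared.

\paragraph{Highly independent Lipschitz networks}
Take $M$ bumps of width about $M^{-1/d}$ and switch each of them on or off at random. Theorem~\ref{thm:bumps} shows that a network of bounded size can make the switches $D$-wise independent while keeping the bumps at height nearly
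\[
M^{-1/d}\,D^{1/d-1/t}.
\]
This is the natural limit. A cube of side $r=(D/M)^{1/d}$ holds about $D$ bumps, so it must carry about $D$ free bits, and at resolution $\varepsilon$ a network stores only about $(r/\varepsilon)^t$ bits there.

We realize each switch as the parity of a bounded number of table entries. The difficulty is that a Lipschitz network can only read nearby table entries at nearby inputs, which rules out generic hash functions. We hash the digits of the input separately and lay out the results so that fine digits of the input move only fine digits of the address.

\paragraph{Metric spaces}
On a $d$-Ahlfors regular space, networks built on Lipschitz features obey the same trade-off (Theorem~\ref{thm:metric}). The curve depends on the space only through $d$.

\paragraph{The optimization error of deep learning}
Corollary~\ref{cor:opt} bounds from below the optimization gap in~\cite[Theorem~1]{SH}, in terms of the training time alone.

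\subsection{Related Research}

Statistical rates for compositional models are well understood; see~\cite{BB,SH,KL} and, recently,~\cite{NL}. These results use ERM or model selection over exponentially large families and do not bound the computational cost. Estimators that are linear in the labels, such as kernel ridge regression, are known to be suboptimal on non-convex classes of this kind~\cite{SH,HS}. They are the case $D=1$ of our degree bound.

\paragraph{What Was Missing: Sharp Lower Bounds in Fixed Dimension}
Cryptographic hardness results for learning neural networks, such as~\cite{DV}, let the input dimension grow and do not identify a convergence rate. Smooth trade-offs between subexponential time and signal strength are known for random constraint satisfaction~\cite{RRS}, tensor PCA~\cite{WEM} and sparse PCA~\cite{DKWB}; see~\cite{BH} for reductions between noisy XOR and tensor PCA. These are the closest precedents for~\eqref{eq:alpha}. For $t=1$, products of univariate sign patterns embed tensor PCA of order $d$ into our problem. Those instances are too easy for our purpose, since the algorithms of~\cite{RRS,WEM} correspond to~\eqref{eq:rate} with $d/2$ in place of $d$.

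\paragraph{Related Techniques}
Statistical queries were introduced in~\cite{Kearns} and refined in~\cite{FGRVX}; we tie their tolerance to the size of the query family as in~\cite{WGL}. Degree as a measure of the cost of estimation is studied in~\cite{SW}. Deriving lower bounds in these two models from bounded independence is standard.

Obtaining high independence from a few table look-ups, addressed by products of small random expanders, is Siegel's idea~\cite{Siegel}. Near-optimal table sizes were reached in~\cite{CPT} by chaining look-ups in large tables, which a Lipschitz network cannot do without losing amplitude. Our Lemma~\ref{lem:words} is instead a version of the distance argument for generalized tensor product codes~\cite{IF}. Comparing entropies of superpositions on small sets goes back to Vitushkin~\cite{VH}. The tournament in Lemma~\ref{lem:select} is as in~\cite{AFHN}, and our conversion of noisy bits into Gaussian samples is in the spirit of~\cite{MW,BBH}.

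\subsection*{Organization of Paper}
Section~\ref{s:Prelim} defines the model class and the three notions of cost. Section~\ref{s:Upper} gives the reconstruction guarantee, and Section~\ref{s:Lower} gives the matching lower bounds. Applications are in Section~\ref{s:Apps}, and Section~\ref{s:Conclusion} lists what remains open. The proofs are in Appendix~\ref{s:Proofs}.

\section{Preliminaries}
\label{s:Prelim}

\subsection{Notation}
We fix integers $1\le t<d$. Lipschitz constants on Euclidean spaces refer to the norm $\|\cdot\|_\infty$. For functions, $\|\cdot\|_2$ is the $L^2$ norm under the design law. We write $[q]\eqdef\{0,\dots,q-1\}$. We use McShane's theorem~\cite{McShane} in the following form: a $1$-Lipschitz map from a subset of a metric space into a closed interval extends to a $1$-Lipschitz map from the whole space into that interval.

\begin{definition}[Lipschitz networks]
\label{def:class}
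A network of size $S$ sets $z_i=x_i$ for $i\le d$, computes
\[
z_{d+k}=g_k\big(A_k(z_1,\dots,z_{d+k-1})^{\top}\big),\qquad k=1,\dots,S,
\]
and outputs $z_{d+S}$. Each row of $A_k\in\R^{t\times(d+k-1)}$ has $\ell^1$ norm at most $1$, and each \emph{unit} $g_k:\R^t\to[-1,1]$ is $1$-Lipschitz. We denote by $\cC_S$ the class of functions on $[0,1]^d$ computed in this way.
\end{definition}

Every $z_k$ is a $1$-Lipschitz function of $x$ bounded by $1$, and $\cC_S\subseteq\cC_{S+1}$. A unit may ignore some of its arguments. Up to rescaling, these classes contain the composition models of~\cite{SH} with Lipschitz components and, for $t=1$, the Kolmogorov--Arnold networks of~\cite{KAN} with Lipschitz edge functions. The estimator knows $d$, $t$ and $S$, but neither the weights nor the units.

\subsection{Three Notions of Cost}

\begin{definition}[Estimators with budget $D$]
\label{def:cost}
Let $D$ be a positive integer.
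\begin{enumerate}
\item[(T)] A \emph{time-$e^D$ estimator} computes $\hat f(x)$ from the data and $x$ by a randomized Boolean circuit of size at most $e^D$. Real inputs are projected onto $[-N,N]$ and cut after $N$ binary places.
\item[(Q)] A \emph{query estimator with budget $D$} does not see the sample. It chooses, adaptively and possibly at random, at most $e^D$ functions $\psi(x,y)$ that have finite variance throughout the model. For each it receives an arbitrary number within
\[
\sqrt{(D/N)\Var_f\psi(X_1,Y_1)}
\]
of $\E_f\psi(X_1,Y_1)$. Its other computations are free.
\item[(P)] An \emph{estimator of degree $D$} has the form
\[
\hat f(x)=\sum_{I\subseteq\{1,\dots,N\},\ |I|\le D}F_I\big(x;\,X_1,\dots,X_N;\,(Y_n)_{n\in I}\big)
\]
with arbitrary measurable functions $F_I$.
\end{enumerate}
The risk is $\cR(\hat f,\cC)\eqdef\sup_{f\in\cC}\E\|\hat f-f\|_2^2$. In model (Q), the supremum also runs over all admissible ways of answering.
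\end{definition}

The tolerance in (Q) is the order of accuracy with which $N$ samples answer $e^D$ fixed sub-Gaussian queries at once. Model (Q) covers gradient methods on any architecture when each partial derivative is known to that accuracy. Model (P) contains every polynomial of degree $D$ in the labels, with coefficients depending arbitrarily on the design.

\section{Reconstruction Guarantees}
\label{s:Upper}

\begin{theorem}[Recovery Within a Budget]
\label{thm:upper}
For every $S$ there is a constant $C=C(d,t,S)$ with the following property. Let $N\ge3$ and let $D$ be an integer with $C\log N\le D\le N^{t/(t+2)}$. Then
\begin{equation}
\label{eq:upper}
\cR(\hat f,\cC_S)\le C\,\cE(N,D)^2
\end{equation}
holds for
\begin{enumerate}
\item[(i)] a time-$e^D$ estimator, namely~\eqref{eq:formula} with $K\asymp D^{1/t}$ and $mK\asymp1/\cE(N,D)$;
\item[(ii)] a query estimator with budget $D$.
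\end{enumerate}
\end{theorem}

There is no logarithmic loss, and the proof does not use the uniformity of the design. At $D\asymp N^{t/(t+2)}$ the error is of order $N^{-1/(t+2)}$. This is the minimax rate, since $\cC_1$ contains every $1$-Lipschitz map of the first $t$ coordinates into $[-1,1]$.

\subsection{Discussion and Implications}

\paragraph{A $1$-Lipschitz \texttt{ReLU} realization}
The regularity of the estimator in~\cite{HGK} can be restored at polynomial cost. Let $G$ be the set of centres of the dyadic cubes of side $1/(mK)$. Project $\hat f|_G$, in Euclidean distance, onto the polytope of $1$-Lipschitz arrays on $G$. This does not increase the distance to $f|_G$. Now extend the array by the midpoint formula~\eqref{eq:midpoint}. The result is $1$-Lipschitz, and it is a \texttt{ReLU} network because it is built from affine maps, maxima and minima. All the functions involved are $1$-Lipschitz on each small cube, so the $L^2$ error grows by at most $2/(mK)$.

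\paragraph{Why the loss is $L^2$}
In the uniform norm used in~\cite{HGK} there is nothing to trade. The class $\cC_{d+1}$ contains the bumps $(\varepsilon-\|x-c\|_1/d)_+$, and these already force Stone's rate $(\log N/N)^{1/(d+2)}$.

\section{Optimality Guarantees}
\label{s:Lower}

\subsection{Highly Independent Lipschitz Networks}

All three lower bounds come from one construction. The integer $\ell$ below is a large constant, so the factor $q^{-4}=M^{-4/\ell}$ is a small loss.

\begin{theorem}[Independent Bumps]
\label{thm:bumps}
Let $\ell$ be a positive multiple of $d$. There are integers $S,J$ and constants $c_0,v\in(0,1)$, depending only on $d$ and $\ell$, with the following property. Let $p\ge16$ and $\Delta\ge1$ be integers, and set
\begin{equation}
\label{eq:height}
q\eqdef p^{2\ell},\qquad M\eqdef q^{\ell},\qquad
\varepsilon\eqdef c_0\,q^{-4}\,M^{-1/d}\,\Delta^{1/d-1/t}.
\end{equation}
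Then there are disjoint cubes $Q_w\subseteq[0,1]^d$, $w\in[q]^\ell$, of equal volume at most $1/M$, a function $\phi:[0,1]^d\to[0,\varepsilon]$, and a matrix $B$ over $\mathbb F_2$ with rows indexed by $w\in[q]^\ell$, such that:
\begin{enumerate}
\item[(i)] $\phi$ vanishes outside the cubes and equals $\varepsilon$ on the \emph{core}, which is the union of the concentric cubes of half the side. The core has volume $v$.
\item[(ii)] Each row of $B$ has at most $J$ ones, and every set of at most $\Delta$ rows is linearly independent.
\item[(iii)] For every binary vector $s$, the signs $\sigma_w\eqdef2(Bs)_w-1\in\{\pm1\}$ define a member of $\cC_S$ by
\begin{equation}
\label{eq:fsigma}
f_\sigma\eqdef\sum_{w}(1+\sigma_w)\,\phi\,\one_{Q_w}.
\end{equation}
Its network has four layers, and only the units of the second layer depend on $s$.
\end{enumerate}
\end{theorem}

\subsection{Optimality in Queries, Degree and Time}

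A lower bound for general algorithms needs a hypothesis. If $\mathrm P=\mathrm{NP}$, then~\eqref{eq:formula} with $m=1$ attains the minimax rate in polynomial time. We use the following one.

\begin{assumption}[Noisy sparse parities with large dual distance]
\label{ass:LPN}
For all integers $J,\ell$ and every $\gamma\in(0,1)$ there is a bias $\delta\in(0,1)$ such that the following holds. Let $B$ be a matrix over $\mathbb F_2$ with at most $\Delta^\ell$ rows and at most $J$ ones per row, in which every set of at most $\Delta$ rows is linearly independent. Draw $s$ uniformly, and flip each bit of $Bs$ independently with probability $(1-\delta)/2$. Then circuits of size $\exp(\Delta^{1-\gamma})$ distinguish the result from a uniform string with advantage $o(1)$ as $\Delta\to\infty$, uniformly in $B$.
\end{assumption}

This is a weak form of a conjecture of Applebaum, Damg{\aa}rd, Ishai, Nielsen and Zichron~\cite{ADINZ}, which asserts security exponential in the dual distance. It is stronger than Alekhnovich's assumption for random sparse matrices~\cite{Alekhnovich}. The restriction to bounded row weight and polynomial length should not be dropped, since related conjectures fail without it~\cite{BLRS}. We need the assumption only for the matrices of Theorem~\ref{thm:bumps}, and only in part (iii) of our main result.

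\begin{theorem}[Optimality of the Whole Curve]
\label{thm:lower}
For every $\eta>0$ there are $S$ and $N_0$ such that, for all $N\ge N_0$ and all integers $1\le D\le N^{t/(t+2)}$,
\begin{equation}
\label{eq:lower}
\cR(\hat f,\cC_S)\ge N^{-\eta}\,\cE(N,D)^2
\end{equation}
holds for
\begin{enumerate}
\item[(i)] every query estimator with budget $D$;
\item[(ii)] every estimator of degree $D$;
\item[(iii)] every time-$e^D$ estimator, provided that Assumption~\ref{ass:LPN} holds.
\end{enumerate}
\end{theorem}

A single class $\cC_S$ serves for all $N$ and $D$. The bounds persist if the estimator is told all the weights and all the units outside the second layer. Theorems~\ref{thm:upper} and~\ref{thm:lower} with $D=\lfloor N^\tau\rfloor$ give the following.

\begin{cor}[The Exact Exponent]
\label{cor:exponent}
Let $0<\tau\le t/(t+2)$. Call $\alpha$ \emph{attainable} if, for every $S$, estimators with budget $\lfloor N^\tau\rfloor$ achieve $\cR(\hat f,\cC_S)=O(N^{-2\alpha})$. In model \textup{(Q)}, $\alpha$ is attainable if and only if $\alpha\le\alpha(\tau)$. Under Assumption~\ref{ass:LPN}, the same is true in model \textup{(T)}.
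\end{cor}

\section{Applications}
\label{s:Apps}

\subsection{The Optimization Error of Deep Networks}

For an estimator with values in a class of networks, let $\operatorname{Opt}_N(f)$ be the expected gap between its empirical risk and the smallest empirical risk in that class. For suitable sparse \texttt{ReLU} classes,~\cite[Theorem~1]{SH} gives
\begin{equation}
\label{eq:SH}
\E\|\hat f-f\|_2^2\le C\big(N^{-2/(t+2)}\log^3N+\operatorname{Opt}_N(f)\big),\qquad f\in\cC_S .
\end{equation}
Here each $A_k$ is treated as a layer of arbitrarily high smoothness. The second term is usually assumed to be negligible. In the worst case it dominates, unless training is essentially exhaustive.

\begin{cor}[Unavoidable Optimization Error]
\label{cor:opt}
Suppose that Assumption~\ref{ass:LPN} holds, and let $0<\tau<t/(t+2)$ and $\eta>0$. There is an $S$ such that every sequence of estimators which satisfies~\eqref{eq:SH}, and whose predictions can be computed to accuracy $1/N$ in time $e^{\lfloor N^\tau\rfloor}$, has
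\[
\sup_{f\in\cC_S}\operatorname{Opt}_N(f)\ge N^{-2\alpha(\tau)-\eta}\qquad\text{for all large }N.
\]
\end{cor}

\subsection{Ahlfors-Regular Metric Spaces}

In this subsection $d>t$ may be any real number. Let $(X,\rho)$ be a compact metric space of diameter $1$. Let the design law $\mathfrak m$ be $d$-Ahlfors regular, meaning that every closed ball of radius $r\le1$ has mass between $c_{\rm A}r^d$ and $C_{\rm A}r^d$. For a known $1$-Lipschitz feature map $\Psi:X\to[0,1]^P$, let $\cC_S\circ\Psi$ consist of the networks of size $S$ with $P$ inputs, composed with $\Psi$.

\begin{theorem}[The Trade-Off on Metric Spaces]
\label{thm:metric}
\leavevmode
\begin{enumerate}
\item[(i)] For all $P$ and $S$, Theorem~\ref{thm:upper}\,(ii) holds for $\cC_S\circ\Psi$, with a constant that does not depend on $\Psi$.
\item[(ii)] For every $\eta>0$ there are $P$, $S$ and $N_0$ such that, for all $N\ge N_0$ and all integers $1\le D\le N^{t/(t+2)}$, there is a $\Psi$ for which Theorem~\ref{thm:lower}\,(i) and (ii) hold for $\cC_S\circ\Psi$.
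\end{enumerate}
\end{theorem}

\section{Conclusion}
\label{s:Conclusion}

Estimating a compositional Lipschitz function to accuracy $\varepsilon$ with $T$ operations takes about $\varepsilon^{-(d+2)}(\log T)^{1-d/t}$ samples, until this number reaches the statistical limit $\varepsilon^{-(t+2)}$. The closed-form formula of~\cite{HGK} and global ERM are the two ends of this curve, and local search attains it everywhere in between.

Our results have four limitations. The bound for general algorithms is conditional, and we do not know how to base it on random sparse matrices. The size $S$ of the hard networks grows as $\eta\to0$, so a particular small architecture may admit a better curve. In model (P) we prove only the lower bound. Finally, we do not determine the trade-off for units that are smoother than Lipschitz.

\appendix
\section{Proofs}
\label{s:Proofs}

We abbreviate $\cE\eqdef\cE(N,D)$. For $1\le D\le N^{t/(t+2)}$, the definition~\eqref{eq:rate} gives
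\begin{equation}
\label{eq:identities}
N\cE^{d+2}=D^{1-d/t},\qquad
N^{-1/(t+2)}\le\cE\le N^{-1/(d+2)},\qquad
\cE D^{1/t}\le1 .
\end{equation}

\subsection{Proof of the Reconstruction Guarantee}

In this subsection, $C_1$, $C_2$ and all implied constants depend only on $d$, $t$ and $S$.

\subsubsection{Step 1: An Explicit Net}

For a $1$-Lipschitz array $a$ on a finite set $G$, the midpoint formula
\begin{equation}
\label{eq:midpoint}
u\mapsto\tfrac12\Big(\min_{b\in G}\big(a(b)+\|u-b\|_\infty\big)+\max_{b\in G}\big(a(b)-\|u-b\|_\infty\big)\Big)
\end{equation}
defines a $1$-Lipschitz extension of $a$.

\begin{lem}[Global net]
\label{lem:net}
For every integer $K\ge1$ there is a list $\cN_K\subseteq\cC_S$ of at most $e^{C_1K^t}$ networks, which can be generated in time $e^{C_1K^t}$, such that every $f\in\cC_S$ is within uniform distance $C_1/K$ of a member of $\cN_K$.
\end{lem}

\begin{proof}
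Let $G\eqdef K^{-1}\Z^t\cap[-1,1]^t$. Put in $\cN_K$ all networks whose weights lie in $K^{-1}\Z$ and whose units are clipped extensions~\eqref{eq:midpoint} of $1$-Lipschitz arrays $a:G\to K^{-1}\Z\cap[-1,1]$. Along a path that visits $G$ in steps of length $1/K$, such an array changes by $0$ or $\pm1/K$ at each step. Hence there are at most $(2K+1)3^{|G|}$ arrays, and they can be enumerated in this way. There are at most $(2K+1)^{t(d+S)}$ choices for each matrix. This gives the bounds on size and time.

Given $f\in\cC_S$, round its weights towards zero to multiples of $1/K$, which preserves the constraint on the rows. Replace each unit $g$ by the clipped extension of $a\eqdef\lfloor Kg\rfloor/K$. This array is $1$-Lipschitz because distances in $G$ are multiples of $1/K$. The new unit is within $2/K$ of $g$ on $[-1,1]^t$, which contains all of its arguments. So each unit increases the largest error among the $z_k$ by at most $(d+S+2)/K$.
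\end{proof}

\subsubsection{Step 2: Self-Similarity}

\begin{lem}[Local net]
\label{lem:local}
Let $Q\subseteq[0,1]^d$ be a cube of side $1/m$ with lower corner $c_Q$, and let $f\in\cC_S$. Then some $h\in\cH_Q$ satisfies $\sup_Q|h-f|\le(C_1+1)/(mK)$.
\end{lem}

\begin{proof}
For $y\in[0,1]^d$, let $\tilde z_k(y)\eqdef m\big(z_k(c_Q+y/m)-z_k(c_Q)\big)$. Then $|\tilde z_k|\le1$, and $\tilde z_i=y_i$ for $i\le d$. Let $u_k\in\R^t$ be the argument of $g_k$ at the input $c_Q$. The $\tilde z_k$ are computed by the network with the same weights and the $1$-Lipschitz units
\[
u\mapsto\clip\big(m\,[\,g_k(u_k+u/m)-g_k(u_k)\,]\big).
\]
Hence $f(c_Q+y/m)=f(c_Q)+\tilde f(y)/m$ with $\tilde f\in\cC_S$. Approximate $\tilde f$ by Lemma~\ref{lem:net}, and round $f(c_Q)$ to a multiple of $1/(mK)$. Clipping does not increase the error.
\end{proof}

\subsubsection{Step 3: Selecting from a List}

\begin{lem}[Selection on one cube]
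\label{lem:select}
Let $Q$ be a measurable set, and let $f$ and the members of a finite list $\cH$ take values in $[-1,1]$. Write $e(h)\eqdef\|(h-f)\one_Q\|_2$ and $L(h)\eqdef\sum_{n:X_n\in Q}(Y_n-h(X_n))^2$.
\begin{enumerate}
\item[(i)] If $\hat h\in\cH$ satisfies $L(\hat h)\le\min_{\cH}L+\zeta$ for a random variable $\zeta\ge0$, then
\[
\E\,e(\hat h)^2\le4\min_{h\in\cH}e(h)^2+\frac{16\log|\cH|+4\E\zeta}{N}.
\]
\item[(ii)] With at most $|\cH|^2$ queries of the tolerance in \textup{(Q)}, one can find $\hat h\in\cH$ with $e(\hat h)\le\min_{\cH}e+9\sqrt{D/N}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $U_n\eqdef(h-f)(X_n)\one_Q(X_n)$, so that $|U_n|\le2$ and $L(h)-L(f)=\sum_n(U_n^2-2\xi_nU_n)$. We have
\[
\E\big[e^{-(U_n^2-2\xi_nU_n)/4}\,\big|\,X_n\big]=e^{-U_n^2/8}\le1-U_n^2/16 .
\]
Thus $V(h)\eqdef Ne(h)^2/16-(L(h)-L(f))/4$ satisfies $\E e^{V(h)}\le1$. By Jensen's inequality, $\E V(\hat h)\le\log|\cH|$. Since $\E[L(\hat h)-L(f)]\le N\min_{\cH}e^2+\E\zeta$, the claim follows.

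(ii) For each unordered pair $h,h'$, ask the query
\[
\psi(x,y)\eqdef\one_Q(x)\big[(y-h(x))^2-(y-h'(x))^2\big]=\one_Q\,(h'-h)(2y-h-h').
\]
Its mean is $e(h)^2-e(h')^2$, and its second moment is at most $20(e(h)+e(h'))^2$. Say that $h$ beats $h'$ if the answer is non-positive, and that $h'$ beats $h$ otherwise. In either case, the error $e$ of the winner exceeds that of the loser by at most $\sqrt{20D/N}$. Let $\hat h$ have the most wins. It beats any other $h$ either directly or through one intermediary, since otherwise $h$ would have more wins. Finally, $2\sqrt{20}<9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $C_0\ge1$ be a constant to be fixed, and assume that $D\ge C_0\log N$. Choose powers of two with
\[
K\le(D/C_0)^{1/t}<2K,\qquad 1\le m\,\cE D^{1/t}<2 .
\]
Both are at least $1$. By~\eqref{eq:identities},
\begin{equation}
\label{eq:balance}
\frac1{mK}\le2C_0^{1/t}\cE,\qquad \frac{m^dD}{N}\le2^d\cE^2,\qquad mK\le2N .
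\end{equation}
We have $|\cH_Q|\le(2mK+1)e^{C_1K^t}$. Hence the circuit size needed to evaluate~\eqref{eq:formula}, and the number of queries $m^d|\cH_Q|^2$, are both at most $\exp(C_2(\log N+K^t))$, where $C_2\ge1$ does not depend on $C_0$. With $C_0\eqdef2C_2$, both are at most $e^D$.

In model (T), the data are rounded. This does not change the dyadic cube containing $X_n$. It changes $L(h)-L(h')$, uniformly in $h,h'\in\cH_Q$, by at most a constant times
\[
\sum_n\big(2^{-N}(1+|Y_n|)+|Y_n|\one_{\{|Y_n|>N\}}\big),
\]
which has bounded expectation. So Lemma~\ref{lem:select}\,(i) applies with $\E\zeta=O(1)$. Rounding $x$ changes $\hat f(x)$ by at most $2^{-N}\le\cE$. In model (Q), we apply Lemma~\ref{lem:select}\,(ii) on each cube instead.

In both models, summing over the cubes and using Lemma~\ref{lem:local} bounds the risk by $O\big((mK)^{-2}+m^dD/N+\cE^2\big)$. By~\eqref{eq:balance}, this is $O(\cE^2)$.
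\end{proof}

\subsection{Proof of Theorem~\ref{thm:bumps}}
\label{s:ProofBumps}

Recall that $q=p^{2\ell}$ with $p\ge16$. A word $w=(w_0,\dots,w_{\ell-1})\in[q]^\ell$ lists its digits from finest to coarsest. Set $k_0\eqdef4(2\ell+1)$. Steps 1--3 are valid for every integer $\ell\ge1$ and every real $d>t$.

\subsubsection{Step 1: Hashing One Digit}

\begin{lem}[Isolating a digit]
\label{lem:digit}
For each $e\in\{0,\dots,2\ell\}$ there are maps $b_{e,\kappa}:[q]\to[p^{e+1}]$, $\kappa\in[k_0]$, with the following property. For every non-empty $U\subseteq[q]$ with $|U|\le p^e$, one of these maps takes some value exactly once on $U$.
\end{lem}

\begin{proof}
Choose the maps independently and uniformly at random. Singletons need no argument, so let $|U|=u\in[2,p^e]$. Reveal the values of one map on $U$ in order. Each repeats an earlier value with conditional probability at most $1/p$. If no value is taken exactly once, then there are at least $u/2$ repeats. This has probability at most $2^up^{-u/2}\le p^{-u/4}$. Hence the probability that all $k_0$ maps fail on some $U$ is at most
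\[
\sum_{u\ge2}q^u\,p^{-k_0u/4}=\sum_{u\ge2}p^{-u}<1 .\qedhere
\]
\end{proof}

\subsubsection{Step 2: Hashing Words, Digit by Digit}

A \emph{profile} of length $n$ is a sequence $\iota=((e_j,\kappa_j))_{j<n}$ with $e_j\in\{0,\dots,2\ell\}$ and $\kappa_j\in[k_0]$. Write $|\iota|\eqdef\sum_je_j$ and
\[
H_\iota(w)\eqdef\big(b_{e_j,\kappa_j}(w_j)\big)_{j<n},\qquad w\in[q]^n .
\]
Any single profile with a small range fails on some small sets of words. The next lemma shows that every set is detected by a profile whose range is not much larger than the set.

\begin{lem}[Odd fibres]
\label{lem:words}
For every non-empty $U\subseteq[q]^n$ there is a profile $\iota$ of length $n$ with $p^{|\iota|}\le p^n|U|$, such that some fibre of $H_\iota$ contains an odd number of points of $U$.
\end{lem}

\begin{proof}
We use induction on $n$. For $n=0$, the set $U$ consists of the empty word, and the claim is trivial.

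Let $n\ge1$. For $w'\in[q]^{n-1}$, put $U_{w'}\eqdef\{a:(w',a)\in U\}$, and let $V\eqdef\{w':U_{w'}\ne\varnothing\}$. Some $w^*\in V$ has $|U_{w^*}|\le|U|/|V|$. Let $e\ge0$ be minimal with $p^e\ge|U_{w^*}|$. Then $e\le2\ell$ and $p^e\le p|U|/|V|$. By Lemma~\ref{lem:digit}, some $b_{e,\kappa}$ has a fibre $F$ with $|F\cap U_{w^*}|=1$. The set
\[
U'\eqdef\{w'\in V:\ |F\cap U_{w'}|\text{ is odd}\}
\]
contains $w^*$. By induction, there are a profile $\iota'$ with $p^{|\iota'|}\le p^{n-1}|U'|\le p^{n-1}|V|$ and a fibre $F'$ of $H_{\iota'}$ such that $|F'\cap U'|$ is odd.

Let $\iota$ be $\iota'$ followed by $(e,\kappa)$. Then $p^{|\iota|}\le p^n|U|$. The set $F'\times F$ is a fibre of $H_\iota$, and
\[
|U\cap(F'\times F)|=\sum_{w'\in F'}|F\cap U_{w'}|\equiv|F'\cap U'|\equiv1\pmod 2 .\qedhere
\]
\end{proof}

Let $\cJ$ be the set of profiles of length $\ell$ with $p^{|\iota|}\le p^\ell\Delta$. It has at most $J\eqdef((2\ell+1)k_0)^\ell$ elements. Let $B$ have one column for each pair $(\iota,a)$, where $\iota\in\cJ$ and $a$ is a value of $H_\iota$. Put a one in row $w$ of this column exactly when $H_\iota(w)=a$. Thus
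\begin{equation}
\label{eq:code}
(Bs)_w=\sum_{\iota\in\cJ}s_{\iota,H_\iota(w)}\pmod 2 .
\end{equation}
Each row has $|\cJ|\le J$ ones. By Lemma~\ref{lem:words}, the sum of any non-empty set of at most $\Delta$ rows has a non-zero entry. This proves Theorem~\ref{thm:bumps}\,(ii).

\subsubsection{Step 3: Packing a Hash Value into a Slowly Varying Address}

Set $\Lambda\eqdef q^4\Delta^{1/t-1/d}$.

\begin{lem}[Addresses]
\label{lem:address}
For each $\iota\in\cJ$ there are maps $\Gamma_{\iota,j}:[q]\to\Z_{\ge0}^t$, $j<\ell$, such that the address $\Gamma_\iota(w)\eqdef\sum_j\Gamma_{\iota,j}(w_j)$ determines $H_\iota(w)$, and
\begin{equation}
\label{eq:address}
\sum_{j'\le j}\max_{a\in[q]}\|\Gamma_{\iota,j'}(a)\|_\infty\le\Lambda\,q^{j/d-1}\qquad\text{for every }j<\ell .
\end{equation}
\end{lem}

\begin{proof}
The $j$-th entry of $H_\iota(w)$ lies in $[R_j]$, where $R_j\eqdef p^{e_j+1}\le pq$. We write these entries, in mixed radix, into $t$ registers. Initially each register has capacity $1$. For $j=0,\dots,\ell-1$ in turn, pick a register of least capacity, and call this capacity $W_j$. Let $\Gamma_{\iota,j}(a)$ equal $W_j\,b_{e_j,\kappa_j}(a)$ in that register and $0$ in the others. Then multiply the capacity of that register by $R_j$. Since mixed-radix expansions are unique, $\Gamma_\iota(w)$ determines $H_\iota(w)$.

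Just before step $j$, the product of the $t$ capacities is $\prod_{j'<j}R_{j'}$. This is at most $(pq)^j\le q^{j+1}$. Since $\iota\in\cJ$, it is also at most $p^{|\iota|+\ell}\le q\Delta$. As $W_j$ is the least capacity and $t<d$, we obtain
\[
W_j\le\big(q\min\{q^j,\Delta\}\big)^{1/t}\le q\cdot q^{j/d}\Delta^{1/t-1/d}.
\]
Hence the left side of~\eqref{eq:address} is at most $\sum_{j'\le j}W_{j'}R_{j'}\le\ell p\,q^{2+j/d}\Delta^{1/t-1/d}$. The claim follows from $\ell p\le q$.
\end{proof}

\subsubsection{Step 4: The Network}

\emph{The cubes.} Let $\varrho\eqdef(2q)^{-\ell/d}$. For $a=(a_k)_{k<\ell/d}\in[q]^{\ell/d}$, let
\[
I_a\eqdef\varrho\Big([0,1]+\sum_k2a_k(2q)^k\Big),\qquad E\eqdef\bigcup_aI_a .
\]
We have $1+\sum_{k'<k}(2q-2)(2q)^{k'}\le(2q)^k$. This gives $I_a\subseteq[0,1]$, and also
\begin{equation}
\label{eq:gap}
\dist(I_a,I_{a'})\ge\varrho\,(2q)^k\qquad\text{if $k$ is the largest index with }a_k\ne a'_k .
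\end{equation}
Deal the digits of $w$ to the $d$ coordinates in turn, by setting $w^{(i)}\eqdef(w_{i-1+dk})_{k<\ell/d}$ for $i=1,\dots,d$. Let $Q_w\eqdef\prod_iI_{w^{(i)}}$. These cubes are disjoint, their union is $E^d$, and each has volume $2^{-\ell}/M$. The core has volume $v\eqdef2^{-\ell-d}$. Put
\[
\lambda\eqdef\varrho/\Lambda,\qquad\theta\eqdef\lambda/(dJ)\le\varrho/4 .
\]

\emph{First layer.} For $\iota\in\cJ$ and $i\le d$, define $u_{\iota,i}:E\to\R^t$ by
\[
u_{\iota,i}\eqdef\lambda\sum_k\Gamma_{\iota,\,i-1+dk}(a_k)\qquad\text{on }I_a .
\]
By~\eqref{eq:address}, its components lie in $[0,1]$. Suppose that $k$ is the largest index with $a_k\ne a_k'$. Apply~\eqref{eq:address} with $j=i-1+dk$, for which $j/d-1<k$. Since the entries of each $\Gamma_{\iota,j'}$ are non-negative, the values of $u_{\iota,i}$ on $I_a$ and $I_{a'}$ differ by at most $\lambda\Lambda q^k=\varrho q^k$. By~\eqref{eq:gap}, each component of $u_{\iota,i}$ is $1$-Lipschitz on $E$. Extend it to a univariate unit, and apply it to $x_i$. The first layer also applies to each $x_i$ the unit
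\[
\chi(y)\eqdef\big(\theta-\dist(y,\R\setminus E)\big)_+ .
\]

\emph{Second layer.} For $x\in Q_w$ we have $d^{-1}\sum_iu_{\iota,i}(x_i)=(\lambda/d)\Gamma_\iota(w)$. Define
\[
g_\iota\big((\lambda/d)\Gamma_\iota(w)\big)\eqdef(\lambda/d)\,s_{\iota,H_\iota(w)}\in\{0,\lambda/d\}.
\]
This is well defined by Lemma~\ref{lem:address}. It is $1$-Lipschitz, since distinct points of $(\lambda/d)\Z^t$ are at least $\lambda/d$ apart. Extend $g_\iota$ to a unit on $\R^t$.

\emph{Third layer.} Let
\[
z(x)\eqdef\dist\Big(\frac1J\sum_{\iota\in\cJ}g_\iota\Big(\frac1d\sum_{i=1}^du_{\iota,i}(x_i)\Big),\ 2\theta\Z\Big).
\]
Then $0\le z\le\theta$ everywhere. By~\eqref{eq:code}, $z=\theta\,(Bs)_w$ on $Q_w$.

\emph{Fourth layer.} Let
\[
f(x)\eqdef\Big(\frac{z(x)-\sum_i\chi(x_i)}{d+1}\Big)_+,\qquad
\phi(x)\eqdef\frac12\Big(\frac{\theta-\sum_i\chi(x_i)}{d+1}\Big)_+ .
\]
Outside $E^d$, some $\chi(x_i)$ equals $\theta$, so $f=\phi=0$. On $Q_w$ we have $f=2(Bs)_w\phi=(1+\sigma_w)\phi$. Hence $f=f_\sigma$. On the core every $\chi(x_i)$ vanishes, so $\phi$ attains its maximum $\theta/(2d+2)$ there. This is the number $\varepsilon$ in~\eqref{eq:height}, with $c_0\eqdef2^{-\ell/d}/(2d(d+1)J)$.

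All the linear forms above have $\ell^1$ norm at most $1$, and the last unit may be taken to be $y\mapsto\clip(y_+)$. The number of units is at most $S\eqdef Jd^2+d+J+2$. This proves (i) and (iii), and completes the proof of Theorem~\ref{thm:bumps}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{s:ProofLower}

\subsubsection{Step 1: Calibrating the Hard Family}

Fix a multiple $\ell$ of $d$ with $10/\ell<\eta$, and take $S,J,c_0,v$ from Theorem~\ref{thm:bumps}. Constants may now depend on $\ell$. All limits are taken as $N\to\infty$ and are uniform in $D$. Set
\[
M_*\eqdef N\cE^2,\qquad p\eqdef\big\lceil M_*^{1/(2\ell^2)}\big\rceil,\qquad q\eqdef p^{2\ell},\qquad\Delta\eqdef qD .
\]
By~\eqref{eq:identities}, we have $D\le N^{t/(t+2)}\le M_*\le N^{d/(d+2)}$ and $M_*^{-1/d}D^{1/d-1/t}=\cE$. In particular, $p\ge16$ for large $N$, and Theorem~\ref{thm:bumps} applies. Moreover,
\begin{equation}
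\label{eq:sizes}
M_*\le M\lesssim M_*,\qquad N^{1/(3\ell)}\le q\lesssim N^{1/\ell},\qquad q^{-5}\cE\lesssim\varepsilon\le q^{-4}\cE .
\end{equation}
The signal-to-noise ratio in one cube is therefore small:
\begin{equation}
\label{eq:snr}
\nu\eqdef N\varepsilon^2/M\le q^{-8}\longrightarrow0 .
\end{equation}
Since $\varepsilon^2\gtrsim N^{-10/\ell}\cE^2$, it suffices to show in each model that, for large $N$,
\begin{equation}
\label{eq:goal}
\cR(\hat f,\cC_S)\ge v\varepsilon^2/4 .
\end{equation}
Draw $s$ uniformly, and let $\Pi$ be the law of the resulting signs $\sigma$. Under $\Pi$ we have $f_\sigma\in\cC_S$, and every set of at most $\Delta$ signs is independent and uniform. Note that $\Delta\ge2D$. We use~\eqref{eq:fsigma} to define $f_\sigma$ for all other sign vectors as well. If $x\in Q_w$ lies in the core, then $f_\sigma(x)=(1+\sigma_w)\varepsilon$.

\subsubsection{Step 2: Queries}

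Let $\pi_+(x,\cdot)$ and $\pi_-(x,\cdot)$ be the Gaussian densities with variance $1$ and means $2\phi(x)$ and $0$. Under $f_\sigma$, the pair $(X_1,Y_1)$ has density $\pi_{\sigma_w}$ on $Q_w\times\R$, and density $\pi_+=\pi_-$ elsewhere. Write $\E_\sigma$ for the corresponding expectation, and $\E_0$ for the expectation under $(\pi_++\pi_-)/2$. For any query $\psi$,
\[
\E_\sigma\psi-\E_0\psi=\sum_w\sigma_w\beta_w,\qquad
\beta_w\eqdef\frac12\int_{Q_w\times\R}\psi\,(\pi_+-\pi_-).
\]
Subtracting a constant from $\psi$ does not change $\beta_w$. So, for every $\sigma$, the Cauchy--Schwarz inequality gives
\[
\beta_w^2\le\frac14\int_{Q_w\times\R}(\psi-\E_\sigma\psi)^2\pi_{\sigma_w}\cdot\int_{Q_w\times\R}\frac{(\pi_+-\pi_-)^2}{\pi_{\sigma_w}} .
\]
The last integral equals $\int_{Q_w}(e^{4\phi^2}-1)\le8\varepsilon^2/M$. Summing over $w$, and writing $|\cdot|$ for the Euclidean norm, we get $|\beta|^2\le(2\nu/N)\Var_\sigma\psi$. Hence $\E_0\psi$ is an admissible answer unless
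\begin{equation}
\label{eq:bad}
\Big|\sum_w\sigma_w\beta_w\Big|>\sqrt{D/(2\nu)}\;|\beta| .
\end{equation}
Under $\Pi$, the moment of order $2D$ of $\sum_w\sigma_w\beta_w$ is the same as for independent signs. It is therefore at most $(2D)^D|\beta|^{2D}$. By Markov's inequality,~\eqref{eq:bad} has probability at most $(4\nu)^D$.

Answer each query by $\E_0\psi$ if this is admissible, and by $\E_\sigma\psi$ otherwise. Fix the internal randomness of the estimator, and consider its run on the answers $\E_0\psi$. The queries in this run and its output $\hat f_0$ do not depend on $\sigma$. By a union bound, the actual run coincides with this one outside an event of $\Pi$-probability at most $e^D(4\nu)^D\le1/4$.

Let $A(\sigma)\in[0,1]$ be the fraction of the core on which $|\hat f_0-f_\sigma|\ge\varepsilon$. Each $\sigma_w$ is uniform, so $\E_\Pi A\ge1/2$. The average risk is therefore at least $v\varepsilon^2(1/2-1/4)$. This proves~\eqref{eq:goal} in model (Q).

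\subsubsection{Step 3: Degree}

Let $\hat f$ have degree $D$. Fix $x$, the design and the noise. Each label $Y_n=f_\sigma(X_n)+\xi_n$ depends on at most one sign, and so does $f_\sigma(x)$. Thus $(\hat f(x)-f_\sigma(x))^2$ is a finite sum of terms that each depend on at most $2D$ signs. Its mean under $\Pi$ therefore equals its mean under uniform $\sigma\in\{\pm1\}^M$. By Tonelli's theorem, the two priors give $\hat f$ the same average risk.

For uniform $\sigma$ we use Assouad's argument. Let $x\in Q_w$ lie in the core, and let $\sigma$ and $\sigma'$ differ only at $w$. The Kullback--Leibler divergence between the two laws of the sample is $\frac N2\|f_\sigma-f_{\sigma'}\|_2^2\le2\nu$. By Pinsker's inequality, their total variation distance is at most $\sqrt\nu\le1/2$. Since $|f_\sigma(x)-f_{\sigma'}(x)|=2\varepsilon$,
\[
\mathbb P_\sigma\big(|\hat f(x)-f_\sigma(x)|\ge\varepsilon\big)+\mathbb P_{\sigma'}\big(|\hat f(x)-f_{\sigma'}(x)|\ge\varepsilon\big)\ge\tfrac12 .
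\]
Averaging over $\sigma$ and integrating over the core proves~\eqref{eq:goal} in model (P).

\subsubsection{Step 4: Time}

Let $\gamma\eqdef1/(2\ell+2)$, and take $\delta$ from Assumption~\ref{ass:LPN} for $(J,\ell,\gamma)$. The matrix $B$ has $q^\ell\le\Delta^\ell$ rows, so the assumption applies to it. Suppose that, for infinitely many $N$ and some $D=D(N)$, a time-$e^D$ estimator $\hat f$ violates~\eqref{eq:goal}.

We build a distinguisher. In sign notation, its input $y\in\{\pm1\}^M$ is either uniform or \emph{planted}. In the planted case $y_w=\sigma_w\zeta_w$, where $\sigma\sim\Pi$ and the $\zeta_w$ are independent signs of mean $\delta$.

\emph{From a noisy sign to Gaussian labels.} Given the design, let $a_w\eqdef(\phi(X_n))_{n:X_n\in Q_w}$. Under $f_\sigma$, the centred labels $(Y_n-\phi(X_n))_{n:X_n\in Q_w}$ form a Gaussian vector with mean $\sigma_wa_w$ and identity covariance. Its density is
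\begin{equation}
\label{eq:true}
\bar\pi_w(z)\big(1+\sigma_w\tanh\langle a_w,z\rangle\big),
\end{equation}
where $\bar\pi_w$ is the equal mixture of the two Gaussian densities with means $\pm a_w$.

Put $r_w(z)\eqdef\clip(\delta^{-1}\tanh\langle a_w,z\rangle)$. Draw $Z_w\sim\bar\pi_w$, and then a sign $\omega_w$ with conditional mean $r_w(Z_w)$. The function $\bar\pi_w$ is even and $r_w$ is odd. Therefore, in the planted case and given $\sigma$, the vector $y_w\omega_wZ_w$ has density
\begin{equation}
\label{eq:simulated}
\bar\pi_w(z)\Big(\frac{1+\sigma_w\delta r_w(z)}2+\frac{1-\sigma_w\delta r_w(-z)}2\Big)=\bar\pi_w(z)\big(1+\sigma_w\delta r_w(z)\big).
\end{equation}
This agrees with~\eqref{eq:true} wherever $|\langle a_w,z\rangle|\le\delta$.

\emph{The distinguisher.}
\begin{enumerate}
\item Draw the design. Draw $x$ uniformly from the core, and let $Q_{w_*}$ be the cube containing $x$.
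\item For $w\ne w_*$, use $y_w\omega_wZ_w$ as the centred labels in $Q_w$. In $Q_{w_*}$, use $Z_{w_*}$. Outside the cubes, use standard Gaussian labels.
\item Run the estimator on these data. Set $\hat\sigma\eqdef1$ if $\hat f(x)>\varepsilon$, and $\hat\sigma\eqdef-1$ otherwise. Accept if $\hat\sigma=y_{w_*}$.
\end{enumerate}

\emph{Its advantage.} The prediction $\hat\sigma$ does not use $y_{w_*}$. So a uniform $y$ is accepted with probability $\frac12$, and a planted $y$ with probability $\frac12+\frac\delta2\E[\hat\sigma\sigma_{w_*}]$.

Consider the planted case. By~\eqref{eq:sizes}, $N/M\gtrsim N^{2/(d+2)}$. By Chernoff's bound, with probability $1-o(1)$ every cube contains at most $2N/M$ design points, and then $|a_w|^2\le2\nu$ for all $w$. Condition on such a design, on $\sigma$ and on $x$. The label blocks of different cubes are then independent, both in the simulation and in the model~\eqref{eq:model}. For $w\ne w_*$ and large $N$, the total variation distance between~\eqref{eq:true} and~\eqref{eq:simulated} is at most
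\[
\mathbb P\big(|\langle a_w,Z_w\rangle|>\delta\big)\le2e^{-\delta^2/(16\nu)} .
\]
For $w_*$, the distance between $\bar\pi_{w_*}$ and~\eqref{eq:true} is at most $|a_{w_*}|\le\sqrt{2\nu}$. By~\eqref{eq:snr}, these distances sum to at most $2q^\ell e^{-\delta^2q^8/16}+\sqrt{2\nu}=o(1)$.

On genuine data, $\hat\sigma\ne\sigma_{w_*}$ implies $|\hat f(x)-f_\sigma(x)|\ge\varepsilon$. By Markov's inequality, this has probability at most $\cR(\hat f,\cC_S)/(v\varepsilon^2)<1/4$. Hence $\E[\hat\sigma\sigma_{w_*}]\ge1/2-o(1)$ in the simulation, and the advantage is at least $\delta/4-o(1)$.

\emph{Its size.} The function $\phi$ is piecewise linear with explicit rational parameters, and the estimator reads only $N$ binary places of each input. Carrying out the sampling with polynomially many bits therefore changes the acceptance probabilities by $o(1)$. After fixing its random bits, the distinguisher is a circuit of size $e^D+N^{O(1)}$. Since $\Delta=qD\le q^{\ell+1}$, we have $\Delta^{1-\gamma}\ge\sqrt q\,D$. By~\eqref{eq:sizes}, the size is thus at most $\exp(\Delta^{1-\gamma})$ for large $N$. As $\Delta\to\infty$, this contradicts Assumption~\ref{ass:LPN}. The proof of Theorem~\ref{thm:lower} is complete. \qed

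\subsection{Proofs of the Applications}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Since $\alpha(\tau)<1/(t+2)$, we can choose $0<\eta'<\eta$ with $2\alpha(\tau)+\eta'<2/(t+2)$. Apply Theorem~\ref{thm:lower}\,(iii), with $\eta'$ and $D=\lfloor N^\tau\rfloor$, to the computed predictions. They are within $1/N$ of $\hat f$, so $\cR(\hat f,\cC_S)\ge\frac12N^{-2\alpha(\tau)-\eta'}$ for large $N$. The first term in~\eqref{eq:SH} is of smaller order, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
(i) By Ahlfors regularity, $X$ can be partitioned into $O(m^d)$ Borel sets of diameter at most $1/m$. The map $\Psi$ sends each of them into a cube $Q\subseteq[0,1]^P$ of side $1/m$. On that set, use the list $\cH_Q\circ\Psi$. Lemmata~\ref{lem:net} and~\ref{lem:local} hold for any number of inputs, and Lemma~\ref{lem:select} holds for any design law. The proof of Theorem~\ref{thm:upper}\,(ii) then applies unchanged.

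(ii) We replace Step 4 of Section~\ref{s:ProofBumps}. Let $\varkappa\eqdef c_1q^{-1/d}$, where $c_1\eqdef\frac16(c_{\rm A}/C_{\rm A})^{1/d}$. Consider a closed ball of radius $r\le1$, and a maximal $3\varkappa r$-separated subset of the concentric ball of radius $r/2$. Comparing masses shows that this subset has at least
\[
\frac{c_{\rm A}(r/2)^d}{C_{\rm A}(3\varkappa r)^d}=q
\]
points. So the ball contains $q$ closed balls of radius $\varkappa r$, at mutual distances at least $\varkappa r$.

Start from a ball of radius $1$ and iterate $\ell$ times, labelling the first generation by $w_{\ell-1}$ and the last by $w_0$. We obtain disjoint balls $Q_w$ of radius $\varrho\eqdef\varkappa^\ell=c_1^\ell M^{-1/d}$. Since $c_{\rm A}\le1$, we have $C_{\rm A}c_1^d\le1$, so each ball has mass at most $1/M$. Let the core be the union of the concentric balls of radius $\varrho/2$. Its mass is at least $c_{\rm A}c_1^{\ell d}2^{-d}$. If $j$ is the largest index with $w_j\ne w_j'$, then
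\[
\dist(Q_w,Q_{w'})\ge\varrho\,\varkappa^{-j}\ge\varrho\,q^{j/d}.
\]

Put $\lambda\eqdef\varrho/\Lambda$ and $\theta\eqdef\lambda/J$. By~\eqref{eq:address}, the map $u_\iota$ that equals $\lambda\Gamma_\iota(w)$ on $Q_w$ is $1$-Lipschitz with values in $[0,1]^t$. Extend it to $X$. Let $\chi\eqdef\min\{\theta,\dist(\cdot,\text{core})\}$, which equals $\theta$ outside the balls $Q_w$. Let $\Psi$ list $\chi$ and all the $u_\iota$, padded with zeros to length $P\eqdef tJ+1$. It does not depend on $s$.

Take units with $g_\iota(\lambda\Gamma_\iota(w))=\lambda s_{\iota,H_\iota(w)}$, and set
\[
f\eqdef\frac12\Big(\dist\Big(\frac1J\sum_{\iota\in\cJ}g_\iota\circ u_\iota,\ 2\theta\Z\Big)-\chi\Big)_+,\qquad\phi\eqdef\frac{\theta-\chi}4 .
\]
Then $f=f_\sigma$ belongs to $\cC_{J+2}\circ\Psi$. On the core, $\phi$ attains its maximum $\varepsilon\eqdef\theta/4$, which has the form~\eqref{eq:height}. Steps 1--3 of Section~\ref{s:ProofLower} use the geometry only through the upper bound on the masses of the sets $Q_w$ and the lower bound on the mass of the core. They therefore apply, with any integer $\ell>10/\eta$.
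\end{proof}

\end{document}
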